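# Which absolutely expedient algorithms can learn a mixed Nash equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralised team of Learning Automata plays a finite game, each member using its own absolutely expedient algorithm. We ask which choices of algorithms allow a mixed Nash equilibrium to be asymptotically stable in some game. For three or more players the question is answered completely by a differential 2-form computed from each algorithm separately. If these forms vanish on the relevant faces of the simplex, only strict equilibria are asymptotically stable. If even one does not, there is a game with an asymptotically stable mixed equilibrium, whatever absolutely expedient algorithms the other players use. This equilibrium is approached at the rate $t^{-1/2}$, and no team can achieve a better exponent. The classical algorithms are of the first kind, while a generic algorithm with three or more actions is of the second.

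**Keywords.** Mixed Nash equilibria; absolute expediency; Learning Automata; invariant volume.

## 1. Introduction

This paper deals with the learning of mixed equilibria by players who observe only their own actions and payoffs. Each player is a learning automaton with an absolutely expedient algorithm, so that his expected payoff increases at every step when the others keep their strategies fixed.

Phansalkar, Sastry and Thathachar [15] studied such teams, allowing each player a different algorithm from the class of Aso and Kimura [3]. They derived the limiting ordinary differential equation (ODE) and showed that strict Nash equilibria are asymptotically stable. They left the stability of mixed equilibria open, and suggested that a team, like a single automaton, might be unable to converge to an interior point [15, Remark 4.2 and §5]. We shall see that this depends on the algorithms, and we determine for which algorithms it is so.

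The known negative results rest on conservation of volume. This idea goes back to Eshel and Akin [6]. It shows that only strict equilibria are asymptotically stable for the replicator equation [16], which is the ODE of the linear reward-inaction ($L_{R-I}$) algorithm. Flokas *et al.* [7] extended the conclusion to regularised learning, and theirs is the result closest to ours. On the positive side, mixed equilibria can be approached by giving up absolute expediency [10, 18] or by adding state variables [17]. Recently Du [5] and Mahesh *et al.* [12] have stabilised equilibria of a given game by designing the linearisation of the dynamics. That method is unavailable here, since the linearisation on the face of a mixed equilibrium always has trace zero.

We prove a converse to the volume argument: with three or more players, an invariant volume is the only obstruction, apart from a count of dimensions. The algorithms are given and arbitrary, and only the game is constructed. As an example, neither of the two particular algorithms displayed in [15] can make a mixed equilibrium asymptotically stable. But a player who takes his reward term from one and his penalty term from the other can do so, in a $3\times2\times2$ game against two $L_{R-I}$ players.

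The game is described in §2. Section 3 introduces the algorithms and the form that classifies them. The main results are proved in §4 and discussed in §5.

## 2. Problem formulation

There are $N$ players, and player $i$ has $m_i\geqslant2$ actions. His strategy is a probability vector $\mathbf p_i$, and $\mathbf K$ is the set of all profiles $P=(\mathbf p_1,\ldots,\mathbf p_N)$. Payoffs are random and lie in $[0,1]$. Let $h_{is}(P)$ be the expected payoff of player $i$ for action $s$, and let $\mathbf h_i=(h_{is})_s$. The function $h_{is}$ is independent of $\mathbf p_i$ and affine in each of the other strategies separately. Conversely, any $[0,1]$-valued functions with these properties define a game.

**DEFINITION 2.1**

*A profile $P$ is a Nash equilibrium if $p_{is}>0$ implies $h_{is}(P)=\max_jh_{ij}(P)$. It is* **strict** *if each of these maxima is attained by only one action. It is* **mixed** *if it is not a corner of $\mathbf K$, and* **completely mixed** *if all $p_{is}>0$.*

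For a nonempty set $S$ of actions, let $\Delta_S$ be the set of probability vectors with support exactly $S$. Its tangent space $T_S$ consists of the vectors supported in $S$ whose components sum to zero. The *faces* of $\mathbf K$ are the products $\prod_i\Delta_{S_i}$. A point of such a face is an *indifference point* if, for each $i$, all actions in $S_i$ have the same expected payoff.

**DEFINITION 2.2**

*A set $S$ of actions of player $i$ is* **relevant** *if*

$$|S|-1\leqslant\sum_{l\ne i}(m_l-1).\tag{1}$$

If $N\geqslant3$, every set of three actions is relevant. If also all $m_i$ are equal, every set is relevant.

*Lemma* 2.1. *If $P^*$ is an isolated indifference point of the face $\prod_i\Delta_{S_i}$, then every $S_i$ is relevant.*

*Proof.* Vary $\mathbf p_i$ in $\Delta_{S_i}$ and keep the other strategies fixed. Player $i$ remains indifferent. Indifference of the others amounts to $\sum_{l\neq i}(|S_l|-1)$ affine equations in $|S_i|-1$ unknowns. An isolated solution requires at least as many equations as unknowns. ■

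## 3. Learning Automata

An automaton with action probabilities $p$, having chosen action $j$ and received payoff $r$, makes the update

$$p_s\leftarrow p_s-br\,\alpha_{js}(p)+b(1-r)\beta_{js}(p),\qquad s\ne j,\tag{2}$$

and adjusts $p_j$ so that the sum remains one. Here $0<b<1$. The functions $\alpha_{js},\beta_{js}$ are nonnegative, and we assume that they are smooth on the closed simplex. As in [15], we require $\alpha_{js}\leqslant p_s$, $\sum_{s\neq j}\beta_{js}\leqslant p_j$, and $\alpha_{js}+\beta_{js}>0$ whenever $p_jp_s>0$. Absolute expediency is expressed by the conditions [3]

$$\sum_{s\ne j}p_s\alpha_{sj}=\sum_{s\ne j}p_j\alpha_{js},\qquad\sum_{s\ne j}p_s\beta_{sj}=\sum_{s\ne j}p_j\beta_{js}\qquad\forall j.\tag{3}$$

The word *algorithm* will always mean a rule with these properties.

Put $W_{sj}=p_s(\alpha_{sj}+\beta_{sj})$. If the vector of expected payoffs is $h$, the expected change of $p$ is $bL(p)h$, where [15, Lemma 4.1]

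$$(L(p)h)_j=\sum_{s\ne j}W_{sj}(p)(h_j-h_s).\tag{4}$$

*Lemma* 3.1. *For $p\in\Delta_S$, the vector $L(p)h$ lies in $T_S$ and depends only on the orthogonal projection of $h$ onto $T_S$. The map $L(p):T_S\to T_S$ is invertible.*

*Proof.* By (3), $\sum_sW_{sj}=\sum_sW_{js}$. Hence $W_{sj}>0$ exactly when $p_sp_j>0$, and the components of $Lh$ sum to zero. This gives the first statement. The same identity gives $h^tLh=\frac12\sum_{s\neq j}W_{sj}(h_j-h_s)^2$, which is positive for nonzero $h\in T_S$. ■

For each constant $h$, the map $p\mapsto L(p)h$ is therefore a vector field on $\Delta_S$. By the lemma, there is a unique 1-form $\omega$ on $\Delta_S$ such that

$$\omega(Lh)=\operatorname{div}(Lh)\qquad\forall h,\tag{5}$$

the divergence being taken within $\Delta_S$.

**DEFINITION 3.1**

*The* **compression form** *of the algorithm on $S$ is $\Omega=d\omega$. The algorithm is* **incompressible** *on $S$ if $\Omega$ vanishes throughout $\Delta_S$, and* **compressible** *on $S$ otherwise.*

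Since $\Delta_S$ is convex, $\Omega=0$ means that $\omega=-d\log\rho$ for some positive function $\rho$. By (5), this says that $\operatorname{div}(\rho Lh)=0$ for all $h$. Thus an incompressible algorithm is one that preserves the same volume in all stationary environments. Every algorithm is incompressible on sets of at most two actions.

*Lemma* 3.2. *If $W_{sj}=g(p)g_s(p_s)g_j(p_j)$ on $\Delta_S$, with positive smooth factors, then the algorithm is incompressible on $S$.*

*Proof.* We have $Lh=\sum_{s<j}W_{sj}(h_j-h_s)(\mathbf e_j-\mathbf e_s)$. Take $1/\rho=g\prod_{l\in S}g_l$. Then $\rho W_{sj}$ is constant in the direction $\mathbf e_j-\mathbf e_s$, so each term of $\rho Lh$ has divergence zero. ■

This covers the whole class of Lakshmivarahan and Thathachar [11], where $W_{sj}=g(p)p_sp_j$, and in particular $L_{R-I}$, where $\alpha_{js}=p_s$ and $\beta_{js}=0$. It also covers the algorithm $\alpha_{js}=\beta_{js}=p_jp_s^2$ of [15, eq. (14)]. Now consider the hybrid

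$$\alpha_{js}=p_s,\qquad\beta_{js}=p_jp_s^2.\tag{6}$$

*Lemma* 3.3. *The algorithm* (6) *is compressible on every set of three actions.*

*Proof.* Take $S=\{1,2,3\}$, and let $(j,s,l)$ run over its cyclic orderings. Here $W_{js}=p_jp_s(1+p_jp_s)$, so

$$(\partial_j-\partial_s)\log W_{js}=\frac1{p_j}-\frac1{p_s}+a_{js},\qquad a_{js}=\frac{p_s-p_j}{1+p_jp_s}.$$

Let $\omega'=\omega-d\log(p_1p_2p_3)$. Equation (5) says that $W_{js}[\omega'(\mathbf e_j-\mathbf e_s)-a_{js}]$ is the same for the three orderings. The three vectors $\mathbf e_j-\mathbf e_s$ sum to zero, and therefore

$$\omega'(\mathbf e_j-\mathbf e_s)=a_{js}-Cr_l,\qquad C=a_{12}+a_{23}+a_{31},\qquad r_l=\frac{W_{js}^{-1}}{W_{12}^{-1}+W_{23}^{-1}+W_{31}^{-1}}.$$

Use $p_2,p_3$ as coordinates near $\mathbf e_1$. To second order,

$$a_{12}=-1+3p_2+p_3-4p_2^2-2p_2p_3,\qquad a_{31}=1-3p_3-p_2+4p_3^2+2p_2p_3.$$

To first order, $C=p_2-p_3$, $r_2=p_2$ and $r_3=p_3$. The coefficient of $dp_2\wedge dp_3$ in $\Omega=d\omega'$ is thus

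$$\frac{\partial(a_{31}-Cr_2)}{\partial p_2}+\frac{\partial(a_{12}-Cr_3)}{\partial p_3}=5(p_3-p_2)+O(p_2^2+p_3^2),$$

which is not identically zero. ■

*Remark* 3.1. Take the convex combination of any algorithm with (6), giving weight $\tau$ to (6). At a point where the form of (6) is nonzero, the form of the combination is a rational function of $\tau$ which is nonzero at $\tau=1$. It is therefore nonzero for all but finitely many $\tau$. Hence compressibility on a given set of three actions is a dense property of algorithms. It is also open in the $C^2$ topology.

## 4. Algorithm and analysis

Let player $i$ use an algorithm with operator $L_i$. As $b\to0$, the interpolated learning process converges weakly to the solution of the ODE [15, Theorem 4.1]

$$\dot P=F(P),\qquad F_i(P)=L_i(\mathbf p_i)\mathbf h_i(P).\tag{7}$$

Stability will always refer to this ODE on the whole of $\mathbf K$. By Lemma 3.1, every face is invariant, and its stationary points are its indifference points.

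### 4.1 *Restrictions imposed by volume*

On a face, write $\omega=\sum_i\omega_i$ and $\Omega=\sum_i\Omega_i$, where $\omega_i,\Omega_i$ are the forms of player $i$. Since $\mathbf h_i$ does not depend on $\mathbf p_i$, in every game we have

$$\operatorname{div}F=\omega(F).\tag{8}$$

The first part of the next theorem is the classical argument of [6, 16, 7].

**Theorem 4.1.** *Let $P^*$ be a stationary point in a face $\prod_i\Delta_{S_i}$ of positive dimension. Let $E$ be the set of points of this face whose trajectories converge to $P^*$.*

1. *If the algorithm of each player $i$ is incompressible on $S_i$, then $E$ has measure zero in the face.*
2. *For any algorithms, $\int_0^\infty|P(t)-P^*|^2dt=\infty$ for almost every $P(0)\in E$.*

*Proof.* Let $\varphi_t$ be the flow on the face. By (8) and Liouville's formula, $\log\det D\varphi_t$ is the integral of $\omega$ along the trajectory up to time $t$. Let $E'\subset E$ be the set where this integral is bounded in $t$.

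Suppose $E'$ has positive measure. By Egorov's theorem, it has a subset of positive measure on which $\varphi_k\to P^*$ uniformly, for integer $k\to\infty$, while $\det D\varphi_k$ is uniformly bounded away from zero. The volumes of the images of this subset then both tend to zero and stay away from zero. So $E'$ is null.

In case 1, $\omega$ is exact, and hence $E'=E$. In case 2, let $\omega^*$ be the constant form equal to $\omega$ at $P^*$. It is exact, and $(\omega-\omega^*)(F)=O(|P-P^*|^2)$. Hence every point of $E$ with $\int|P(t)-P^*|^2dt<\infty$ belongs to $E'$. ■

### 4.2 *The ODE near a mixed equilibrium*

Fix $P^*$ in a face $\prod_i\Delta_{S_i}$, and put $\xi_i=\mathbf p_i-\mathbf p_i^*\in T_{S_i}$. Call a vector field $f=(f_i)$ on $\bigoplus_iT_{S_i}$ *admissible* if $f(0)=0$ and each $f_i$ is independent of $\xi_i$ and affine in each other $\xi_l$ separately. Let $M(\xi)$ be block diagonal with blocks $L_i(\mathbf p_i^*+\xi_i)L_i(\mathbf p_i^*)^{-1}$, so that $M(0)$ is the identity.

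*Lemma* 4.1. *For every admissible $f$ there is a game in which $P^*$ is a Nash equilibrium and the ODE on the face is, up to a constant change of time scale,*

$$\dot\xi=M(\xi)f(\xi).\tag{9}$$

*If* (9) *has a smooth strict Lyapunov function $V$ near $0$, then $P^*$ is asymptotically stable in $\mathbf K$.*

*Proof.* Extend $\xi$ to $\mathbf K$ by $\xi_i=\sum_{s\in S_i}p_{is}(\mathbf e_s-\mathbf p_i^*)$. Set

$$h_{is}=\tfrac12+\delta\,[L_i(\mathbf p_i^*)^{-1}f_i(\xi)]_s\quad(s\in S_i),\qquad h_{is}=0\quad(s\notin S_i),$$

with $\delta>0$ so small that the first expression lies in $[\frac14,\frac34]$. These functions define a game with the first two properties.

Let $o=\sum_i\sum_{j\notin S_i}p_{ij}$. By (4), $\dot o<0$ near $P^*$ whenever $o>0$. For small $\varepsilon>0$ we have $\dot V<0$ on $\{V=\varepsilon,\ o=0\}$, and hence on $\{V=\varepsilon,\ o\leqslant\varepsilon'\}$ for small $\varepsilon'$. The sets $\{V\leqslant\varepsilon,\ o\leqslant\varepsilon'\}$ are thus arbitrarily small forward invariant neighbourhoods of $P^*$. The limit set of a trajectory in one of them lies in $\{o=0\}$. It is compact and invariant, so $\dot V=0$ where $V$ is largest on it. Hence it equals $\{P^*\}$. ■

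Write (9) as $\dot\xi=J\xi+F^{(2)}+F^{(3)}+\cdots$, with terms ordered by degree. Suppose that in complex linear coordinates $\zeta_1,\ldots,\zeta_n$ the linear part is $\dot\zeta_j=\mathrm i\nu_j\zeta_j$, with $\nu_j>0$. Suppose also that $\sum k_j\nu_j\neq0$ for all integers $k_j$ with $0<\sum|k_j|\leqslant4$. By the Poincaré–Dulac theorem [2, Ch. 5], a change of variables tangent to the identity gives

$$\dot\zeta_j=\zeta_j\Big(\mathrm i\nu_j+\sum_l(c_{jl}+\mathrm i\,d_{jl})I_l\Big)+O(|\zeta|^4),\qquad I_l=|\zeta_l|^2,\tag{10}$$

with real $c_{jl},d_{jl}$. Stability of such systems was studied by Molchanov [14], and normal forms were applied to the replicator equation by Hofbauer [8].

The coefficients are found as follows. The substitution $\xi\mapsto\xi+U(\xi)$ removes the quadratic terms if $U$ is the unique quadratic solution of $DU\cdot J\xi-JU=F^{(2)}$. It leaves the cubic terms $F^{(3)}+DF^{(2)}\cdot U$. Hence

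$$c_{jl}=[F^{(3)}+DF^{(2)}\cdot U]_{jl},\tag{11}$$

where $[Z]_{jl}$ denotes the real part of the coefficient of $\zeta_j|\zeta_l|^2$ in the $\zeta_j$-component of $Z$.

*Lemma* 4.2. *Let $u,v$ be the vectors with $\zeta$-coordinates $(1,0,\ldots,0)$ and $(\mathrm i,0,\ldots,0)$. Then*

$$2c_{11}+\sum_{j\geqslant2}c_{j1}=\frac{\nu_1}{4}\,\Omega_{P^*}(u,v).\tag{12}$$

*Proof.* Under a change of variables $\Phi$, equation (8) holds with $\omega$ replaced by $\tilde\omega=\Phi^*\omega-d\log|\det D\Phi|$, and $d\tilde\omega=\Phi^*\Omega$. Denote the left side of (12) by $\Gamma$, and consider the circle $\zeta=(re^{\mathrm i\nu_1t},0,\ldots,0)$. On it the field (10) has divergence $2\Gamma r^2+O(r^3)$, and differs from the velocity of the circle by $O(r^3)$. Integrating (8) over one period and using Stokes' theorem,

$$\frac{4\pi}{\nu_1}\Gamma r^2=\oint\tilde\omega+O(r^3)=\pi r^2\,\Omega_{P^*}(u,v)+O(r^3).$$

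Divide by $r^2$ and let $r\to0$. ■

### 4.3 *Construction of the game*

Lemma 4.2 shows that a compressible algorithm can supply damping. We must now distribute this damping over all the modes, whatever the other nonlinear terms of the algorithms may be.

Let $N\geqslant3$. Suppose that $S_1$ is relevant and that $\Omega_1\ne0$ at $\mathbf p_1^*\in\Delta_{S_1}$. Then $n=|S_1|-1\geqslant2$. By (1) we can choose $S_2,\ldots,S_N$ so that $\sum_{i\geqslant2}(|S_i|-1)=n$, with at least two positive terms. Choose any $\mathbf p_i^*\in\Delta_{S_i}$. Divide players $2,\ldots,N$ into two groups, each containing a player with $|S_i|\geqslant2$.

On $T_{S_1}$ take linear coordinates $z\in\mathbb C$ and $X_3,\ldots,X_n\in\mathbb R$ such that, at $\mathbf p_1^*$,

$$\Omega_1(\partial_{\operatorname{Re}z},\partial_{\operatorname{Im}z})=-4(n+1).\tag{13}$$

The other players have $n$ real coordinates in all. Call one coordinate of the first group $x$, one of the second group $y$, and the rest $Y_3,\ldots,Y_n$. Put $w=x+\mathrm iy$. Let $v_j=y$ if $Y_j$ belongs to the first group, and $v_j=x$ otherwise.

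Consider the vector field

$$\begin{aligned}\dot z&=\mathrm i(w+A),&\qquad\dot w&=\mathrm i\Big(5w-4z+\lambda\sum_{j\geqslant3}X_j+B\Big),\\ \dot X_j&=-\nu_jY_j,&\dot Y_j&=\nu_jX_j+v_j\phi_j\qquad(3\leqslant j\leqslant n),\end{aligned}\tag{14}$$

where

$$A=4xy+\sum_{j\geqslant3}\kappa_jY_jv_j,\qquad B=(z+\bar z)(\gamma w+\eta\bar w),\qquad\phi_j=\operatorname{Re}(\pi_jz)+\sum_{l\geqslant3}\pi_{jl}X_l.$$

The constants $\lambda,\kappa_j,\pi_j$ are complex, and $\gamma,\eta,\pi_{jl}$ are real. The term $\mathrm iB$ contributes a multiple of $y\operatorname{Re}z$ to $\dot x$ and a multiple of $x\operatorname{Re}z$ to $\dot y$. So the equations of each of the three parties (player 1 and the two groups) involve only the other two parties, and are affine in each. Thus (14) is admissible.

Write (14) as $J\xi+Q_\theta(\xi)$, where $Q_\theta$ is quadratic and $\theta=(\gamma,\eta,\pi_j,\pi_{jl})$ has $2+n(n-2)$ real components. The frequencies of $J$ are $\nu_1=1$, $\nu_2=4$ and $\nu_3,\ldots,\nu_n$. We take the last ones in $(0,\frac12)$, with $1,\nu_3,\ldots,\nu_n$ rationally independent. The condition preceding (10) then holds. For $j\geqslant3$ we take $\zeta_j=X_j+\mathrm iY_j$. On the invariant subspace $\mathcal C=\{X=Y=0\}$ we have $z=\zeta_1+\zeta_2$ and $w=\zeta_1+4\zeta_2$.

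If $A$ and $B$ are replaced by multiples of $e^{\mathrm i\sigma t}$, the system $\dot z=\mathrm i(w+A)$, $\dot w=\mathrm i(5w-4z+B)$ has the solution

$$z=\frac{(\sigma-5)A+B}{R(\sigma)},\qquad w=\frac{-4A+\sigma B}{R(\sigma)},\qquad R(\sigma)=(\sigma-1)(\sigma-4).\tag{15}$$

Each monomial in $\zeta,\bar\zeta$ has a frequency $\sigma$ along the linear flow. When the quadratic terms take values in $\mathcal C$, so does $U$, and (15) computes $U$ monomial by monomial.

Let $q_{jl}(\theta)$ be the coefficients (11) of the field $J\xi+Q_\theta$ itself, without the factor $M$. Let $\Lambda$ consist of $(1,1)$, $(2,2)$ and all $(j,l)$ with $j\geqslant3$. It has $2+n(n-2)$ elements.

*Lemma* 4.3. *The constants $\nu_j,\kappa_j$ $(j\geqslant3)$ and $\lambda$ can be chosen so that the map $\theta\mapsto(q_{jl}(\theta))_{(j,l)\in\Lambda}$ vanishes at $0$ and has an invertible derivative there.*

*Proof.* 1. We first compute $q_{11}$ and $q_{22}$ when all $\phi_j=0$. Then $Q_\theta$ takes values in $\mathcal C$. Let $\nu\in\{1,4\}$ and $\nu'=5-\nu$. On the plane $z=\zeta$, $w=\nu\zeta$ in $\mathcal C$,

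$$A=-\mathrm i(w^2-\bar w^2)=-\mathrm i\nu^2(\zeta^2-\bar\zeta^2),\qquad B=\nu\big(\gamma\zeta^2+(\gamma+\eta)|\zeta|^2+\eta\bar\zeta^2\big).$$

Write the $z$-component of $U$ as $z_+\zeta^2+z_0|\zeta|^2+z_-\bar\zeta^2$, and similarly for $w$. With $R_\pm=R(\pm2\nu)$, formula (15) gives

$$\begin{aligned}z_+&=\frac{\gamma\nu+\mathrm i\nu^2(5-2\nu)}{R_+},&z_0&=\frac{\nu(\gamma+\eta)}4,&z_-&=\frac{\eta\nu-\mathrm i\nu^2(5+2\nu)}{R_-},\\ w_+&=\frac{(2\gamma+4\mathrm i)\nu^2}{R_+},&w_0&=0,&w_-&=-\frac{(2\eta+4\mathrm i)\nu^2}{R_-}.\end{aligned}$$

The coefficients of $\zeta|\zeta|^2$ in $DA\cdot U$ and $DB\cdot U$ are

$$A'=2\mathrm i\nu\bar w_-,\qquad B'=\gamma w_++\eta\bar w_-+\nu\eta(z_++\bar z_-)+2\nu\gamma z_0.$$

On $\mathcal C$ the coordinate of frequency $\nu$ is $(w-\nu'z)/(\nu-\nu')$. Since $\nu\nu'=4$, the required coefficient is

$$\frac{\operatorname{Im}(B'-\nu'A')}{\nu'-\nu}=\frac{\nu^2}{\nu'-\nu}\left[\frac{4\gamma+\eta\nu(5-2\nu)}{R_+}+\eta\,\frac{20+\nu(5+2\nu)}{R_-}\right].$$

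We have $(R_+,R_-)=(-2,18)$ for $\nu=1$ and $(28,108)$ for $\nu=4$. Hence

$$q_{11}=-\tfrac23\gamma,\qquad q_{22}=-\tfrac{16}{63}(3\gamma+5\eta).\tag{16}$$

This is an invertible linear function of $(\gamma,\eta)$, which proves the lemma for $n=2$.

2. Fix $j\geqslant3$, and suppose for now that $v_j=y$. The field $Q_0$ has no $\zeta_j$-component. Hence $q_{jl}(0)=0$, and the part $q'_{jl}$ of $q_{jl}$ which is linear in $\theta$ comes only from $D(y\phi_j)\cdot U$, where $U$ is computed for $Q_0$. By (15), this $U$ has components $\hat z=HA$ and $\hat w=GA$, where $H$ and $G$ multiply a monomial of frequency $\sigma$ by

$$H(\sigma)=\frac{4/3}{\sigma-1}-\frac{1/3}{\sigma-4},\qquad G(\sigma)=\frac{4/3}{\sigma-1}-\frac{4/3}{\sigma-4}=-\frac4{R(\sigma)}.$$

Put $\hat y=\operatorname{Im}\hat w$, and let $\langle\cdot\rangle$ denote the average over the arguments of all the $\zeta_l$. Then

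$$\sum_lq'_{jl}I_jI_l=\big\langle Y_j\,[\hat y\phi_j+y\operatorname{Re}(\pi_j\hat z)]\big\rangle.$$

Define complex numbers $N_l$, and real numbers $E_l$ for $l\geqslant3$, by

$$\langle Y_j(\hat yz+y\hat z)\rangle=\sum_lN_lI_jI_l,\qquad\langle Y_jX_l\hat y\rangle=E_lI_jI_l.$$

Then $q'_{jl}=\operatorname{Re}(\pi_jN_l)$ for $l=1,2$, and $q'_{jl}=\operatorname{Re}(\pi_jN_l)+\pi_{jl}E_l$ for $l\geqslant3$. The map $\phi_j\mapsto(q'_{jl})_l$ is therefore invertible provided that

$$\operatorname{Im}(\bar N_1N_2)\ne0,\qquad E_l\ne0\quad(3\leqslant l\leqslant n).\tag{17}$$

For fixed frequencies, these quantities are polynomials in the real and imaginary parts of $\lambda,\kappa_3,\ldots,\kappa_n$. We show that none of them is the zero polynomial.

3. Take $\lambda=\mathrm i$. Applying (15) to the forcing $\lambda X_l$ gives

$$y=\operatorname{Im}(\zeta_1+4\zeta_2)+\sum_{l\geqslant3}t_lX_l,\qquad t_l=\frac{5\nu_l^2}{R(\nu_l)R(-\nu_l)}>0.$$

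Changing $\kappa_j$ from $0$ to $\mathrm i$ changes $\hat y$ by $\operatorname{Re}G(Y_jy)$. Only the term $t_lX_l$ of $y$ survives averaging against $Y_jX_l$. So $E_lI_jI_l$ changes by

$$t_l\,\langle Y_jX_l\,G(Y_jX_l)\rangle=t_l\sum_\mu G(\sigma_\mu)|\mu|^2.$$

Here $\mu$ runs over the monomial terms of $Y_jX_l$, whose frequencies $\sigma_\mu$ lie in $(-1,1)$. Since $G<0$ on this interval, $E_l$ is not the zero polynomial.

4. Take $\lambda=0$. Now $z$ and $y$ involve only $\zeta_1,\zeta_2$, so only the term $\kappa_jY_jy$ of $A$ contributes to $N_1,N_2$. Put $\tilde H(\sigma)=\frac12[H(\sigma+\nu_j)+H(\sigma-\nu_j)]$, and define $\tilde G$ likewise. For $l\in\{1,2\}$, the contribution of mode $l$ is found by setting $\nu=\nu_l$, $z=\zeta$ and $y=\nu(\zeta-\bar\zeta)/(2\mathrm i)$. The average of $Y_j\hat z$ over the argument of $\zeta_j$ is

$$\frac{I_j}2\cdot\frac{\kappa_j\nu}{2\mathrm i}\big(\tilde H(\nu)\zeta-\tilde H(-\nu)\bar\zeta\big),$$

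and that of $Y_j\hat w$ is the same with $\tilde G$ in place of $\tilde H$. Averaging next over the argument of $\zeta$, we get

$$N_l=\frac\nu8\Big[\kappa_j\big(\nu\tilde H(\nu)+\nu\tilde H(-\nu)+\tilde G(-\nu)\big)-\bar\kappa_j\tilde G(\nu)\Big].$$

The pole at $\nu$ cancels in $\tilde H(\nu)$ and $\tilde G(\nu)$. As $\nu_j\to0$, we have $\tilde H(1)\to\frac19$, while $\tilde H(4)$, $\tilde G(1)$ and $\tilde G(4)$ tend to $\frac49$. Also $\nu H(-\nu)+G(-\nu)=-1$. With $\kappa_j=1+\mathrm i$ it follows that

$$N_1\to-\frac{3+\mathrm i}{18},\qquad N_2\to\frac{3+11\mathrm i}{18}.$$

These limits are independent over $\mathbb R$. So for small $\nu_j$, $\operatorname{Im}(\bar N_1N_2)$ is not the zero polynomial.

5. If $v_j=x$, use the coordinates $(\mathrm iz,\mathrm iw)$, in which $x=\operatorname{Im}(\mathrm iw)$. This multiplies $\lambda$ and $A$ by $\mathrm i$. Steps 2–4 apply as before, since the only term of $A$ whose form they use is the one containing $\kappa_j$.

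Now fix small frequencies $\nu_3,\ldots,\nu_n$, and choose $\lambda,\kappa_3,\ldots,\kappa_n$ outside the zero sets of these finitely many nonzero polynomials. Then (17) holds for every $j$. Since $q'_{jl}$ depends only on $\phi_j$, the derivative in the statement is block triangular. Its diagonal blocks are invertible by (16) and (17). ■

**Theorem 4.2.** *Let $N\geqslant3$, and suppose that the compression form of player $1$ is nonzero at $\mathbf p_1^*\in\Delta_{S_1}$, where $S_1$ is relevant. Whatever the algorithms of the other players, there is a game with an asymptotically stable mixed Nash equilibrium $P^*$ in which player $1$ plays $\mathbf p_1^*$. Every nonconstant trajectory starting near $P^*$ in its face satisfies*

$$|P(t)-P^*|\asymp t^{-1/2}\qquad(t\to\infty).$$

*If $S_1$ contains all the actions of player $1$ and* (1) *is an equality, then $P^*$ is completely mixed.*

*Proof.* Choose the constants as in Lemma 4.3, and take the admissible field $f=J\xi+\varepsilon^{-1}Q_\theta$. Let $M^{(1)},M^{(2)}$ be the linear and quadratic parts of $M$. For (9) we then have

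$$F^{(2)}=M^{(1)}J\xi+\varepsilon^{-1}Q_\theta,\qquad F^{(3)}=M^{(2)}J\xi+\varepsilon^{-1}M^{(1)}Q_\theta.$$

Since $U$ depends linearly on $F^{(2)}$, formula (11) shows that $\varepsilon^2(c_{jl}+1)$ is a polynomial in $(\theta,\varepsilon)$ whose value at $\varepsilon=0$ is $q_{jl}(\theta)$. By Lemma 4.3 and the implicit function theorem, for small $\varepsilon>0$ there is a $\theta$ such that

$$c_{jl}=-1\qquad\forall(j,l)\in\Lambda.$$

(This use of a regular zero of a quadratic map is familiar in control theory; see [1, Ch. 20].)

It remains to find $c_{21}$. In Lemma 4.2, the vector $u$ has $z=1$, $x=1$, and the vector $v$ has $z=\mathrm i$, $y=1$, all other coordinates being zero. Only player 1 has nonzero components in both. So (12) and (13) give

$$-2+c_{21}-(n-2)=-(n+1),$$

that is, $c_{21}=-1$. Thus $c_{jl}=-1$ whenever $j\geqslant l$.

In the coordinates of (10), let $V=\sum_j\tau^jI_j$ with $\tau>\max_{j,l}|c_{jl}|$. Then

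$$\dot V=2\sum_{j,l}\tau^jc_{jl}I_jI_l+O(|\zeta|^5).$$

In the sum, the coefficient of $I_j^2$ is $-\tau^j$, and that of $I_jI_l$ for $j>l$ is $-\tau^j+\tau^lc_{lj}<0$. Hence $-C_1V^2\leqslant\dot V\leqslant-C_2V^2$ near $0$, with $C_1,C_2>0$. Integration gives $V\asymp1/t$, which is the stated rate. Lemma 4.1 supplies the game and the stability in $\mathbf K$. Under the last hypothesis of the theorem, each $S_i$ must contain all the actions of player $i$. ■

We can now give the classification.

**Theorem 4.3.** *For a team of $N\geqslant3$ players with given algorithms, the following are equivalent.*

1. *Each algorithm is incompressible on every relevant set of actions.*
2. *In every game, the asymptotically stable points are exactly the strict Nash equilibria.*
3. *No game has an asymptotically stable mixed Nash equilibrium.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Theorem 4.2.

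Assume 1, and let $P^*$ be asymptotically stable. It is an isolated stationary point, so its supports are relevant by Lemma 2.1. By Theorem 4.1 it is a corner. Let $j_i$ be the action of player $i$ there. On the edge where player $i$ alone mixes $j_i$ with another action $s$, the sign of $\dot p_{is}$ is that of the constant $h_{is}(P^*)-h_{ij_i}(P^*)$. This must be negative, so $P^*$ is strict.

Conversely, near a strict equilibrium, (4) gives $\dot p_{ij_i}>0$ unless $p_{ij_i}=1$. Hence $\sum_i(1-p_{ij_i})$ is a strict Lyapunov function. ■

*Remark* 4.1. Lemma 3.3 and Theorem 4.2 give a $3\times2\times2$ game in which the hybrid (6) and two $L_{R-I}$ automata make a completely mixed equilibrium asymptotically stable. All three algorithms satisfy the additional conditions (13) and (17) of [15]. By Remark 3.1, the three statements of Theorem 4.3 fail for a generic team as soon as one player has at least three actions. By Theorem 4.1, no team in any game converges to a mixed equilibrium at a rate $O(t^{-a})$ with $a>\frac12$ from a set of positive measure in its face.

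Standard arguments (see [4]) carry the conclusion over to nearby games and to the stochastic algorithm.

**COROLLARY 4.1**

*The equilibrium $P^*$ of Theorem* 4.2 *has a neighbourhood $\mathcal B$ in $\mathbf K$ such that the following hold for every $\varepsilon>0$.*

1. *In all games sufficiently close to the one constructed, every trajectory starting in $\mathcal B$ eventually stays within $\varepsilon$ of $P^*$.*
2. *In the game constructed, let the players use* (2) *with deterministic parameters $b_k\in(0,1)$, where $\sum b_k=\infty$ and $\sum b_k^2$ is sufficiently small. If $P(0)\in\mathcal B$, then $P(k)\to P^*$ with probability at least $1-\varepsilon$.*

*Proof.* Let $\mathcal B$ be a closed ball in $\mathbf K$, centred at $P^*$ and contained in its basin. Attraction is uniform on $\mathcal B$. So for each $r$ less than its radius there is a $T$ such that trajectories from $\mathcal B$ are within $r/2$ of $P^*$ at all times $t\geqslant T$. Consider a path starting in $\mathcal B$ which, on each time interval of length $2T$, stays within $r/2$ of the trajectory issuing from its position at the start of the interval. By induction over multiples of $T$, the path is within $r$ of $P^*$ from time $T$ on. By Gronwall's inequality this applies to the trajectories of nearby games, which proves 1.

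For 2, write $P(k+1)=P(k)+b_k[F(P(k))+\chi_k]$, where the $\chi_k$ are bounded martingale differences. The martingale $Z_k=\sum_{l<k}b_l\chi_l$ converges almost surely, and $E\sup_k|Z_k|^2\leqslant C\sum b_k^2$. Interpolate $P(k)$ linearly, giving step $k$ the duration $b_k$. By Gronwall's inequality, its deviation from the ODE on an interval of length $2T$ beginning during step $k$ is at most $C_T\sup_{l\geqslant k}(|Z_l-Z_k|+b_l)$. If $\sum b_k^2$ is small, then with probability at least $1-\varepsilon$ all these deviations are below $r/2$, and the path remains in $\mathcal B$ after time $T$. For each fixed $T$ the deviations also tend to zero. The argument can therefore be repeated, from a later time, with every smaller $r$. ■

## 5. Discussion

We have determined which teams of three or more absolutely expedient automata can have an asymptotically stable mixed equilibrium. The test is applied to each player separately, and uses only the first two derivatives of his updating functions. For the limiting ODE, the suggestion in [15] that a team cannot converge to an interior point is correct, up to a null set of initial conditions, for the algorithms displayed there. It is false for the class as a whole. One compressible player is enough to change the conclusion, and the others cannot restore it by their choice of absolutely expedient algorithms.

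Within a face, the proof of Theorem 4.2 uses only the smoothness and invertibility of the operators $L_i$. It therefore applies equally to players who follow the positive definite dynamics of Hopkins [9] or the Riemannian dynamics of Mertikopoulos and Sandholm [13].

The stability obtained is local. It comes from cubic terms, so a small change of payoffs may replace convergence to the equilibrium by small oscillations around it, as Corollary 4.1 allows. Convergence of the stochastic process has been proved for decreasing learning parameters and is not claimed for a constant one.

For two players, statement 1 of Theorem 4.3 still implies statements 2 and 3, with the same proof. We have not settled the converse in that case. If the linearisation of a two-player game has simple, nonzero imaginary eigenvalues, each of its invariant planes is spanned by one vector from each player, and the right side of (12) vanishes. The damping used here is then absent, and resonances or terms of higher order would have to be examined.
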